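# The minimax rate of risk-seeking simulation optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the global minimization of a risk criterion of a black-box simulation output that is bounded, and is convex and Lipschitz in the decision vector. The criterion is law invariant, monotone, Lipschitz in the Wasserstein distance, and increases at least linearly with a sure loss. We determine the minimax rate for every such criterion that is not risk averse. Let $\pi(t)$ be the largest improvement in the criterion obtainable by adding a fair coin toss with stake at most $t$. In dimensions between $64\log n$ and $n^{1/10}$, the smallest error achievable with $n$ simulation evaluations is $\pi(1/\sqrt{\log n})$, up to powers of $\log\log n$. Two evaluations per random seed attain this rate, and neither further reuse of seeds nor sample path derivatives can improve it. The rate is of exact order $(\log n)^{-1/2}$ for nonconcave Lipschitz distortions and $(\log n)^{-1}$ for smooth nonconvex disutilities, and every intermediate exponent occurs. For the maximization of conditional value-at-risk (CVaR) at level $\varphi\ge 1/2$, with small error $\epsilon$ and in high dimension $d$, the number of evaluations is $(1-\varphi)^{-\Theta(1/\epsilon^2)}$ up to a factor $d$.

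**KEYWORDS** Simulation optimization; conditional value-at-risk; risk seeking; common random numbers; minimax rate

## 1. Introduction

Conditional Value-at-Risk (CVaR) is usually minimized. If the loss is convex in the decision, the representation of Rockafellar and Uryasev (2000) then gives a convex program. Many criteria of practical interest lack this property. Examples include the upper-tail mean of a reward (Xia *et al.*, 2023), trimmed means, inverse-S probability weighting, and utilities that are convex over part of their range. Each of them sometimes prefers a fair gamble to its mean.

Simulation methods for risk criteria have been developed largely without regard to this distinction. Hu *et al.* (2025b) propose a two-time-scale simultaneous perturbation algorithm for CVaR. They prove local convergence, together with an $O(k^{-2/7})$ error bound after $k$ iterations under strong convexity. They point out that their recursion handles maximization as readily as minimization, although the Rockafellar–Uryasev formulation becomes a max–min problem. They also report large empirical gains from Common Random Numbers (CRN). Related methods treat quantiles (Hu *et al.*, 2025a) and distortion risk measures (Jiang *et al.*, 2025; Cao *et al.*, 2026). These results raise the question of how much simulation is needed to find a *global* optimum, and how that amount depends on the attitude toward risk.

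For several convex criteria the answer is known. The mean requires order $d/\epsilon^2$ evaluations with two evaluations per seed (Duchi *et al.*, 2015; Shamir, 2017). CVaR minimization requires order $(1-\varphi)^{-1}\epsilon^{-2}$ sample gradients, up to logarithms (Levy *et al.*, 2020). Outside this class, the closest results we know concern running time. Jiang and Xie (2024) show that optimistic, or distributionally favorable, optimization is NP-hard in general. For the proper learning of halfspaces with margin $\gamma$, Ben-David and Simon (2000) and Diakonikolas *et al.* (2019) give algorithms that are exponential in roughly $\gamma^{-2}$. The latter authors nearly match this under the exponential time hypothesis. None of these works relates the rate to the criterion.

In this article, we show that one function of one variable determines the rate. Let $\pi(t)$ be the most that the criterion can gain from a fair coin toss with stake at most $t$. Consider bounded convex Lipschitz models and a monotone Lipschitz criterion that is not risk averse (Assumptions A1 and A2 below). For $64\log n\le d\le n^{1/10}$, Theorem 4.7 shows that the minimax error after $n$ evaluations is

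$$
\pi\big(1/\sqrt{\log n}\,\big)\quad\text{up to powers of }\log\log n .
$$

No regularity of $\pi$ is assumed. The order at which $\pi$ vanishes is a worst-case, risk-seeking analogue of the order of risk aversion of Segal and Spivak (1990). Thus a classical descriptor of preferences is also the exponent of the optimal convergence rate. Theorem 4.8 removes the $\log\log n$ factors for a class that includes Lipschitz distortions and smooth expected disutility.

For CVaR maximization, Theorem 5.1 determines the logarithm of the cost jointly in the dimension, the level and the accuracy. The constants are absolute, and the bounds hold up to a factor $d$ in the cost, for small errors and dimensions that are not too small. Proposition 5.2 shows that two evaluations per seed cannot be reduced to one. At a fixed level $\varphi\ge1/2$ and a fixed accuracy, the cost is polynomial in $d$ with two evaluations and exponential in $d$ with one.

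Our algorithm is a restarted random search that mixes weighted gradient steps with Gaussian jumps. A minimax argument shows that either such a search makes progress or the criterion has a profitable small gamble. Restarting a walk with an exponentially small success probability is in the spirit of Schöning (1999). The reduction to a leading eigenspace is borrowed from Diakonikolas *et al.* (2019). The lower bounds hide a small dip among many minimizers, following Nemirovski and Yudin (1983), and the instance for CVaR is related to the oracle bounds for radii of Brieden *et al.* (2001).

Section 2 describes the problem, and Section 3 presents the algorithm. Section 4 proves the upper and lower bounds. Section 5 treats particular criteria, and Section 6 concludes.

## 2. Problem setting

Let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^d$, and let $\Theta\subseteq\mathbb B$ be nonempty, compact and convex. A simulation with random input $X$ and decision $\theta$ returns the loss $h(X,\theta)$, where $h$ is measurable. A criterion $\rho$ assigns a number to each law on $[0,1]$, and we write $\rho(Y)$ for its value at the law of $Y$. The goal is to minimize

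$$
\phi(\theta)=\rho(h(X,\theta)),\qquad \theta\in\Theta .
$$

**Assumptions:**

**A1:** *For every $x$, the function $h(x,\cdot)$ is convex and 1-Lipschitz on $2\mathbb B$, and takes values in $[0,1]$ on $\Theta$.*

**A2:** *There is a constant $L\ge1$ such that, for all $[0,1]$-valued $Y$ and $Y'$:*

(i) *$\rho(Y)\le\rho(Y')$ if $Y\le Y'$;*

(ii) *$|\rho(Y)-\rho(Y')|\le L\,E|Y-Y'|$;*

(iii) *$\rho(Y')\ge\rho(Y)+c$ if $Y'=Y+c$ for a constant $c\ge0$.*

A1 makes no assumption on the smoothness of the output distribution. A2(ii) is Lipschitz continuity in the Wasserstein distance $W_1$. It excludes an exact quantile but allows the average of the quantiles over an interval of levels. A2(iii) holds for every translation-equivariant criterion, and any other positive rate in it can be normalized to one. Both assumptions are in force throughout. The function $\phi$ is continuous, and we fix a minimizer $\theta^*$. A point $\theta\in\Theta$ is *$\epsilon$-optimal* if $\phi(\theta)\le\phi(\theta^*)+\epsilon$.

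An algorithm knows $\rho$ and $\Theta$, but not $h$ or the law of $X$. Let $X_1,X_2,\dots$ be independent copies of $X$, called seeds. In one *evaluation*, the algorithm chooses an index $j$ and a point $\theta\in2\mathbb B$, and observes $h(X_j,\theta)$. Reusing an index is CRN.

Let $N(\epsilon,d)$ be the least number of evaluations with which, for every $\Theta$, some randomized algorithm returns an $\epsilon$-optimal point with probability at least $2/3$ on every model satisfying A1. Define $N_r(\epsilon,d)$ in the same way when each seed may be used at most $r$ times. The corresponding minimax errors are

$$
e(n,d)=\inf\{\epsilon:N(\epsilon,d)\le n\},\qquad e_2(n,d)=\inf\{\epsilon:N_2(\epsilon,d)\le n\}.
$$

Clearly $N\le N_2$ and $e\le e_2$. Adding unused coordinates shows that $N$ is nondecreasing in $d$. Only evaluations are counted, and not arithmetic operations. The letters $c$ and $C$ denote positive absolute constants unless a subscript indicates otherwise.

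A *gamble* is a pair $(Y,\Delta)$ such that $Y$ and $Y+\Delta$ take values in $[0,1]$ and $E[\Delta\mid Y]=0$. Its *gain* is $\rho(Y)-\rho(Y+\Delta)$. The criterion is *risk averse* if no gamble has positive gain (Rothschild and Stiglitz, 1970).

A *coin toss* is a gamble with $\Delta=SR$, where $S\ge0$ is the *stake* and $R$ is a uniform sign independent of $(Y,S)$. For $t,s>0$ and an integer $q\ge1$, define

$$
\pi(t)=\sup\{\text{gain of a coin toss with }S\le t\},
$$

$$
\pi_q(s)=\sup\{\text{gain of a gamble with }E[\Delta^{2q}\mid Y]\le s^{2q}\}.
$$

By A2(ii), $0\le\pi(t)\le Lt$ and $\pi_1(s)\le Ls$.

We will twice use the following operation, which we call *rebalancing*. Suppose that $Y$ and $Y+\Delta'$ take values in $[0,1]$, and put $\bar\Delta=E[\Delta'\mid Y]$. Where $\bar\Delta>0$, shrink the positive part of $\Delta'$ by a factor depending on $Y$ so that the conditional mean becomes zero. Where $\bar\Delta<0$, shrink the negative part instead. This gives a gamble $(Y,\Delta'')$ with

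$$
|\Delta''|\le|\Delta'|,\qquad E|\Delta''-\Delta'|=E|\bar\Delta|,\qquad E(\Delta''-\Delta')_+=E\bar\Delta_- . \tag{1}
$$

## 3. Random search with two evaluations per seed

Fix $\eta\in(0,1/2)$ and $\theta\in\Theta$, and write $z=\theta^*-\theta$, so that $\|z\|\le2$. Let $\theta'$ be uniform on $\theta+\eta\mathbb B$ and independent of $X$. The gradient $G=\nabla_\theta h(X,\theta')$ exists almost surely and lies in $\mathbb B$. By A1,

$$
h(X,\theta)+\langle G,z\rangle\le h(X,\theta^*)+2\eta . \tag{2}
$$

Put $m=\lceil1/\eta\rceil$ and $\mathcal G=\{0,1/m,\dots,1\}$. Let $Y$ be a point of $\mathcal G$ nearest to $h(X,\theta')$. Then $|Y-h(X,\theta)|\le2\eta$.

A *probe* in direction $u\in\mathbb B$ draws a fresh pair $(X,\theta')$. It uses two evaluations to observe $Y$ and

$$
D_u=\frac{h(X,\theta'+\iota u)-h(X,\theta')}{\iota},
$$

where $\iota\in(0,1/2)$ is the perturbation size.

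**Lemma 3.1.** *(i) For fixed $d$ and $\eta$, $E|D_u-\langle G,u\rangle|\to0$ as $\iota\to0$, uniformly in $u$, $\theta$ and the model.*

*(ii) Let $u_1,\dots,u_j$ be unit vectors, and let $|f|\le1$. Then $E[f(Y)\prod_i\langle G,u_i\rangle]$ can be estimated to within $\zeta\le1$, with failure probability at most $\delta$, from $O(e^{2j}\zeta^{-2}\log(2/\delta))$ probes.*

*Proof.* By convexity,

$$
\langle G,u\rangle\le D_u\le\langle\nabla_\theta h(X,\theta'+\iota u),u\rangle .
$$

The means of the two outer terms differ by at most twice the total variation distance between the laws of $\theta'$ and $\theta'+\iota u$. This proves (i).

For (ii), the case $j=0$ is Hoeffding's inequality. For $j\ge1$, take independent uniform signs $\sigma_i$ and set $u=j^{-1}\sum_i\sigma_iu_i$. Then

$$
\prod_i\langle G,u_i\rangle=\frac{j^j}{j!}\,E_\sigma\big[\sigma_1\cdots\sigma_j\langle G,u\rangle^j\big].
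$$

Hence $(j^j/j!)\,\sigma_1\cdots\sigma_jf(Y)D_u^j$ is an estimator bounded by $e^j$. By (i), its bias is at most $\zeta/2$ when $\iota$ is small enough. Apply Hoeffding's inequality. ■

The search has parameters $\lambda\ge1$ and $\gamma\in(0,1]$. A *move* consists of a vector $w\in\mathbb B$ and a measure $\mu$ on $\mathbb B$ of total mass $|\mu|\le1$. Write $\Pi_\Theta$ for the projection onto $\Theta$. The move updates $\theta$ as follows:

- With probability $1/2$, go to $\Pi_\Theta(\theta-\gamma w/\lambda)$.
- With probability $\gamma|\mu|/2$, draw $x\sim\mu/|\mu|$ and an independent $\xi\sim\mathcal N(0,3/\lambda)$, and go to $\Pi_\Theta(\theta+\xi x)$.
- Otherwise, stay at $\theta$.

The *score* of the move is

$$
\Gamma=-\langle w,z\rangle+\int\Big(\tfrac12e^{3\lambda\langle x,z\rangle^2/8}-1\Big)\mu(dx). \tag{3}
$$

It is always at least $-5/2$. A *run* starts at the projection onto $\Theta$ of an $\mathcal N(0,I/d)$ vector and makes $T=\lceil5(\lambda+1)/\gamma^2\rceil$ moves.

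**Lemma 3.2.** *Suppose that, whenever the current point is not $\epsilon'$-optimal, the next move has conditional expected score at least $\gamma$. Then a run visits an $\epsilon'$-optimal point with probability at least $\frac12(1+\lambda/d)^{-d}$.*

*Proof.* Let $\Phi(\theta)=\exp(-\lambda\|\theta-\theta^*\|^2/2)$. Projection does not increase the distance to $\theta^*$. Therefore, for $x\in\mathbb B$ and real $\xi$,

$$
\frac{\Phi(\Pi_\Theta(\theta+\xi x))}{\Phi(\theta)}\ge\exp\big(\lambda\xi\langle x,z\rangle-\lambda\xi^2/2\big).
$$

For the first kind of update, the right-hand side is at least $1-\gamma\langle w,z\rangle-\gamma^2/2$. For the second kind, its mean over $\xi$ equals $\frac12\exp(3\lambda\langle x,z\rangle^2/8)$. A move therefore multiplies $\Phi$ in expectation by at least $1+\frac\gamma2(\Gamma-\frac\gamma2)$.

Let $\tau$ be the first time at which the run is $\epsilon'$-optimal. It follows that $\Phi(\theta_{i\wedge\tau})(1+\gamma^2/4)^{-(i\wedge\tau)}$ is a submartingale. Since $\Phi\le1$,

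$$
E\Phi(\theta_0)\le P(\tau\le T)+(1+\gamma^2/4)^{-T}\le P(\tau\le T)+e^{-\lambda-1}.
$$

A Gaussian integral and the inequality $y/(1+y)\le\log(1+y)$ give

$$
E\Phi(\theta_0)\ge(1+\lambda/d)^{-d/2}\exp\Big(-\frac{\lambda}{2(1+\lambda/d)}\Big)\ge(1+\lambda/d)^{-d}\ge e^{-\lambda}.
$$

The result follows. ■

We always make $\lceil6(1+\lambda/d)^d\rceil$ independent runs. Under the hypothesis of the lemma with $\epsilon'=3\epsilon/4$, one of them visits a $3\epsilon/4$-optimal point with probability at least $1-e^{-3}$.

We then *select* among the $K$ visited points. At each of them we compute $\rho$ of the empirical law of $O(L^2\epsilon^{-2}\log(2K))$ fresh evaluations, and we return the best point. The Dvoretzky–Kiefer–Wolfowitz inequality states that an empirical distribution function from $j$ samples satisfies $P(\|\hat F-F\|_\infty>y)\le2e^{-2jy^2}$ (Massart, 1990). By A2(ii), all the estimates are thus within $\epsilon/8$ with probability at least $0.9$. The output is then $\epsilon$-optimal with probability at least $2/3$.

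It remains to construct the moves. Given $\epsilon\in(0,1]$, set

$$
\eta=\frac{\epsilon}{100L},\qquad \Lambda=\lceil\log(1/\eta)\rceil .
$$

Choose an integer $1\le q\le\Lambda$ and a number $s\in(0,1]$, and put

$$
\lambda=\frac{8q}{3s^2},\qquad\gamma=\frac\eta4,\qquad k=\min\{d,\lceil2/\eta^2\rceil\},\qquad\zeta=\frac{\eta s^{2q}}{16(4k)^q}.
$$

A *target* is a law on $\mathcal G$ whose probabilities are multiples of $1/m$. There are at most $4^m$ targets, and every law on $[0,1]$ is within $W_1$ distance $\eta$ of one of them. We make the runs separately for each target $\nu$ and select once at the end. At the current point $\theta$, the move is built in three steps from fresh probes.

**Step 1.** Estimate each entry of $\Sigma=E[GG^\top]$ to within $\eta^2/(4d)$ by a symmetric matrix $\hat\Sigma$. Let $H$ be the span of its top $k$ eigenvectors, and let $G_H$ be the projection of $G$ onto $H$.

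**Step 2.** Estimate the law of $Y$ by a law $\hat p$ on $\mathcal G$, to within $\eta$ in total variation. Let $\mathcal Q$ be the set of laws of triples $(\tilde Y,\Delta,Z)$ in $\mathcal G\times[-2,2]\times[0,1]$ such that

$$
\mathrm{TV}(\mathrm{law}(\tilde Y),\hat p)\le\eta,\qquad Z\sim\nu,\qquad E(\tilde Y+\Delta-Z)_+\le7\eta .
$$

Choose $a:\mathcal G\to[-1,1]$ and $b:\mathcal G\to[0,1]$ to maximize $\min_{Q\in\mathcal Q}\Psi(Q,a,b)$, where

$$
\Psi(Q,a,b)=E_Q\Big[-a(\tilde Y)\Delta+b(\tilde Y)\big((\Delta/s)^{2q}-1\big)\Big].
$$

**Step 3.** Define $w_0=E[a(Y)G_H]$ and $\mu_0(A)=E[b(Y)1\{G_H\in A\}]$. In an orthonormal basis of $H$, estimate to within $\zeta$ the coordinates of $w_0$, the mass of $\mu_0$, and all moments of $\mu_0$ of order $2q$. Let $w$ be the projection onto $\mathbb B$ of the estimate of $w_0$. Let $\mu$ be any measure on $\mathbb B\cap H$, of mass at most one, whose mass and moments of order $2q$ are within $\zeta$ of the estimates. Take $\mu=0$ if there is none.

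The sample sizes are chosen so that all three steps achieve their stated accuracy with probability at least $1-\gamma/5$. By Lemma 3.1, one move costs at most

$$
d^5(\eta s)^{-Cq} \tag{4}
$$

evaluations. Indeed, Step 1 needs $O(d^4\eta^{-4}\log(d/\eta))$ probes, and Step 2 needs $\eta^{-C}$. Step 3 estimates $k^{2q}+k+1$ numbers, where $k\le3/\eta^2$.

## 4. Rate of convergence

### 4.1. Upper bound

The first lemma shows that a move can fail to make progress only if the criterion has a profitable small gamble.

**Lemma 4.1.** *Suppose that $\pi_q(3s)\le\epsilon/2$, that $\nu$ is within $W_1$ distance $\eta$ of the law of $h(X,\theta^*)$, and that $\theta$ is not $3\epsilon/4$-optimal. If the estimates in Steps 1–3 have their stated accuracy, then $\Gamma\ge\eta/2$.*

*Proof.* We first show that every $Q\in\mathcal Q$ satisfies

$$
\max_{a,b}\Psi(Q,a,b)=E\big|E[\Delta\mid\tilde Y]\big|+E\Big(E[(\Delta/s)^{2q}\mid\tilde Y]-1\Big)_+>\eta . \tag{5}
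$$

Suppose that this fails. The event $A=\{E[(\Delta/s)^{2q}\mid\tilde Y]>2\}$ then has probability at most $\eta$. Put

$$
\Delta_1=(\Delta-E[\Delta\mid\tilde Y])1_{A^c}.
$$

This variable has conditional mean zero and conditional $L^{2q}$ norm at most $3s$. Moreover, $E|\Delta_1-\Delta|\le3\eta$, so that $E(\tilde Y+\Delta_1-Z)_+\le10\eta$.

Define $\Delta'$ by clipping $\tilde Y+\Delta_1$ to $[0,1]$. Then $|\Delta'|\le|\Delta_1|$. Because $0\le Z\le1$, we also have

$$
(\tilde Y+\Delta'-Z)_+\le(\tilde Y+\Delta_1-Z)_+,\qquad \Delta'\ge\Delta_1-(\tilde Y+\Delta_1-Z)_+ .
$$

The second inequality gives $E(E[\Delta'\mid\tilde Y])_-\le10\eta$. By (1), rebalancing yields a gamble $(\tilde Y,\Delta'')$ with conditional $L^{2q}$ norm at most $3s$ and $E(\tilde Y+\Delta''-Z)_+\le20\eta$. By A2(i) and A2(ii),

$$
\rho(\tilde Y+\Delta'')\le\rho(\nu)+20L\eta\le\phi(\theta^*)+21L\eta,
\qquad
\rho(\tilde Y)\ge\phi(\theta)-4L\eta .
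$$

The gain of this gamble exceeds $3\epsilon/4-25L\eta=\epsilon/2$. This contradicts the hypothesis and proves (5).

The set $\mathcal Q$ is nonempty, convex and weakly compact. The function $\Psi$ is continuous and affine in each of $Q$ and $(a,b)$. By the minimax theorem (Sion, 1958), the weights chosen in Step 2 satisfy

$$
\Psi(Q,a,b)\ge\eta\qquad\text{for all }Q\in\mathcal Q. \tag{6}
$$

Next we exhibit a member of $\mathcal Q$. We have $\operatorname{tr}\Sigma\le1$ and $\|\hat\Sigma-\Sigma\|\le\eta^2/4$. If $k<d$, the $(k+1)$st eigenvalue of $\hat\Sigma$ is therefore at most $3\eta^2/4$. Hence $u^\top\Sigma u\le\eta^2$ for unit vectors $u\perp H$, and

$$
E|\langle G-G_H,z\rangle|\le2\eta .
$$

Couple $Z\sim\nu$ with $h(X,\theta^*)$ so that their mean distance is at most $\eta$. By (2), $Y+\langle G,z\rangle\le h(X,\theta^*)+4\eta$. Thus the law of $(Y,\langle G_H,z\rangle,Z)$ belongs to $\mathcal Q$, and (6) gives

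$$
-\langle w_0,z\rangle+\int\big((\langle x,z\rangle/s)^{2q}-1\big)\mu_0(dx)\ge\eta .
$$

The measure $\mu_0$ is itself admissible in Step 3. The mass and the moments of $\mu$ are therefore within $2\zeta$ of those of $\mu_0$. The projection of $z$ onto $H$ has $\ell_1$ norm at most $2\sqrt k$ in the chosen basis. Consequently, replacing $(w_0,\mu_0)$ by $(w,\mu)$ changes the left-hand side above by at most

$$
2\sqrt k\,\zeta+2\zeta(4k)^qs^{-2q}+2\zeta\le\eta/2 .
$$

Finally, $e^y\ge ey$ implies that

$$
\tfrac12e^{3\lambda y^2/8}=\tfrac12e^{qy^2/s^2}\ge(y/s)^{2q}.
$$

Comparison with (3) completes the proof. ■

**Proposition 4.2.** *Let $\epsilon,s\in(0,1]$ and $1\le q\le\Lambda$. If $\pi_q(3s)\le\epsilon/2$, then for every $d$,*

$$
N_2(\epsilon,d)\le d^5\exp\big(Cq/s^2+CL/\epsilon\big).
$$

*Proof.* Consider a target within $\eta$ of the law of $h(X,\theta^*)$. At a point that is not $3\epsilon/4$-optimal, Lemma 4.1 gives

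$$
E\Gamma\ge2\gamma(1-\gamma/5)-\tfrac52\cdot\tfrac\gamma5\ge\gamma .
$$

Lemma 3.2 and the selection step now show that the algorithm succeeds. It makes at most $4^m\lceil6e^\lambda\rceil T$ moves, each at the cost (4). The bound follows from $m=O(L/\epsilon)$ and

$$
q\log\frac1{\eta s}\le\Lambda^2+\frac q{s^2}=O\Big(\frac L\epsilon+\frac q{s^2}\Big).
$$

The selection cost is absorbed in the same way. ■

We now reduce general gambles to coin tosses by a discrete form of the Skorokhod embedding.

**Lemma 4.3.** *Let $t\in(0,1]$, $K>0$, and let $j\ge1$ be an integer. Every gamble with $|\Delta|\le K$ has gain at most*

$$
j(2K^2/t^2+5)\,\pi(t)+L2^{-j}. \tag{7}
$$

*If $\rho$ is not risk averse, then $\pi(t)\ge c_\rho t^2$. In that case we also have $\pi(Kt)\le C_{\rho,K}\log(1/t)\,\pi(t)$ for $t\le1/2$.*

*Proof.* Every centered law is a measurable mixture of centered laws on at most two points (Kallenberg, 2002, Lemma 14.4). We may therefore condition on endpoints $y_-\le Y\le y_+$ that lie in $[0,1]$ and within $K$ of $Y$. Given these, $Y+\Delta$ has the law on $\{y_-,y_+\}$ with mean $Y$.

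Start a walk at $Y$. From position $y$, toss a coin with stake $\min\{t,\,y-y_-,\,y_+-y\}$. Before absorption at an endpoint, the function

$$
(y-y_-)(y_+-y)/t^2+2\cdot1\{y_-<y<y_+\}
$$

decreases in expectation by at least one per step. Indeed, either the stake equals $t$, or absorption has probability at least $1/2$. The expected absorption time from any position is thus at most $K^2/t^2+2$. By Markov's inequality, the walk survives $j$ blocks of $\lceil2K^2/t^2+4\rceil$ steps with probability at most $2^{-j}$.

The walk is a bounded martingale, so its final position has the law of $Y+\Delta$. Each step gains at most $\pi(t)$. Summing over the steps and applying A2(ii) gives (7).

Suppose now that some gamble has gain $g_0>0$. Apply (7) with $K=1$ and a fixed $j$ such that $L2^{-j}\le g_0/2$. This gives $\pi(t)\ge c_\rho t^2$. For the last assertion, apply (7) with $Kt$ in place of $K$, and choose $j=O_\rho(\log(1/t))$ so that $L2^{-j}\le c_\rho t^2$. ■

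### 4.2. Lower bound

The next lemma turns a large set of minimizers into a lower bound.

**Lemma 4.4.** *Let $\delta>0$ and $r\in(0,1]$. Suppose that, for every $x$, the function $h_0(x,\cdot)$ is $(1-\delta r)$-Lipschitz on $2\mathbb B$ and takes values in $[\delta r^2/2,1]$ on $\Theta$. Suppose also that $h_0(x,\theta)-\delta\|\theta\|^2/2$ is convex in $\theta$. Let $V$ be a random minimizer over $\Theta$ of $\phi_0(\theta)=\rho(h_0(X,\theta))$, with*

$$
P(\|\theta-V\|\le r)\le p_0\qquad\text{for every }\theta .
$$

*Then $N(\epsilon,d)+1\ge2/(3p_0)$ for every $\epsilon<\delta r^2/2$.*

*Proof.* Define

$$
h_V(x,\theta)=h_0(x,\theta)-\tfrac\delta2\big(r-\|\theta-V\|\big)_+^2 .
$$

The function $y\mapsto\frac12y^2-\frac12(r-y)_+^2$ has derivative $\max\{r,y\}$ on $[0,\infty)$, so it is convex and increasing. It follows that $h_V$ is convex, and it satisfies the rest of A1 by hypothesis. By A2(iii), its objective at $V$ is at most $\min\phi_0-\delta r^2/2$. Outside the ball of radius $r$ about $V$, it coincides with $h_0$. Every $\epsilon$-optimal point therefore lies in that ball.

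Run an algorithm with $n$ evaluations on $h_0$, independently of $V$. With probability at least $1-(n+1)p_0$, neither its queries nor its output meet the ball. On that event, the same execution occurs on $h_V$ and fails. ■

This argument remains valid if an evaluation reveals the germ of $h(x,\cdot)$ at the query point for every $x$. The resulting lower bounds thus also apply to methods that use sample path derivatives or exact values of $\phi$.

**Proposition 4.5.** *Let $t\le1/20$ and $g>0$, and let $J\ge1$ be an integer. Suppose that some coin toss with stake at most $t$ has gain at least $g$. Suppose also that every coin toss with $ES^2\le4^{-J}t^2$ has gain less than $g/2$. Then*

$$
N(\epsilon,d)\ge\exp\Big(\frac1{50t^2}\Big)\qquad\text{for }d\ge t^{-2}\text{ and }\epsilon<\frac g{128JL}.
$$

*Proof.* Put $k=\lfloor1/(4t^2)\rfloor$, $\Theta=[-k^{-1/2},k^{-1/2}]^k$, and $\delta=g/(4JL)$. Since $g\le Lt$, we have $\delta\le1/80$.

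Given a coin toss $(Y,SR)$ with $S\le t$, take an independent uniform index $I\in\{1,\dots,k\}$. With input $X=(Y,S,R,I)$, define

$$
h_1(X,\theta)=Y+SR\sqrt k\,\theta_I,\qquad
h_0(X,\theta)=\tfrac\delta2+(1-\delta)h_1(X,\theta)+\tfrac\delta2\|\theta\|^2 .
$$

The function $h_1$ is $1/2$-Lipschitz and takes values in $[0,1]$ on $\Theta$. Hence $h_0$ meets the conditions of Lemma 4.4 with $r=1/4$, and $|h_0-h_1|\le\delta$ on $\Theta$.

Let $v$ minimize $\phi_0$. At a vertex of $\Theta$, the function $h_1$ reproduces the given coin toss. At $v$, it produces a coin toss with stake $S'=S\sqrt k\,|v_I|\le t$. The gain of this new toss is at least the old gain minus $2L\delta$, and

$$
E(S')^2=\|v\|^2ES^2 .
$$

Start with the toss of gain at least $g$. As long as $\|v\|<1/2$, replace the toss by the new one and repeat the construction. After $J$ replacements, we would have $ES^2\le4^{-J}t^2$ and gain at least $g-2JL\delta=g/2$. This is impossible, so at some stage $\|v\|\ge1/2$.

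At that stage, let $V$ be obtained from $v$ by independent uniform sign changes. By the symmetry of $R$, it is a minimizer of $\phi_0$. If $\|\theta-V\|\le1/4$, then $\theta\ne0$ and $\langle V,\theta/\|\theta\|\rangle\ge\sqrt3/4$. Since $|v_i|\le k^{-1/2}$, Hoeffding's inequality bounds the probability of this event by $e^{-3k/32}$.

Lemma 4.4 now gives $N(\epsilon,k)\ge\frac23e^{3k/32}-1$ for $\epsilon<\delta/32$. For $t\le1/20$, this is at least $\exp(1/(50t^2))$. ■

### 4.3. The minimax rate

We first give a nonasymptotic statement. Recall that $\Lambda=\lceil\log(100L/\epsilon)\rceil$.

**Theorem 4.6.** *Let A1 and A2 hold, and let $\epsilon,t\in(0,1]$.*

*(i) If $\pi(t)\le\epsilon/(800\Lambda^2)$, then for every $d$,*

$$
N_2(\epsilon,d)\le d^5\exp(C/t^2+CL/\epsilon).
$$

*If in addition $\rho$ is not risk averse, then $N_2(\epsilon,d)\le d^5\exp(C_\rho/t^2)$.*

*(ii) If $\pi(t)>300L\Lambda\epsilon$ and $t\le1/20$, then for every $d\ge t^{-2}$,*

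$$
N(\epsilon,d)\ge\exp\big(1/(50t^2)\big).
$$

*Proof.* For (i), take $q=\Lambda$ and $s=\min\{1,t\sqrt\Lambda\}$. Consider a gamble with conditional $L^{2q}$ norm at most $3s$. By Markov's inequality, $P(|\Delta|>9s)\le9^{-q}\le\eta$. Set $\Delta$ to zero on this event and rebalance. By (1), the resulting gamble is bounded by $9s$ and is within $2\eta$ of $\Delta$ in $L^1$. Applying (7) with $j=2\Lambda$ gives

$$
\pi_q(3s)\le2\Lambda(162\Lambda+5)\pi(t)+3L\eta\le\epsilon/2 .
$$

Since $q/s^2\le\Lambda+t^{-2}$, Proposition 4.2 gives the first bound. If $\rho$ is not risk averse, then $c_\rho t^2\le\pi(t)\le\epsilon$, which gives the second.

For (ii), apply Proposition 4.5 with $g=300L\Lambda\epsilon$ and $J=2\Lambda$. A coin toss with $ES^2\le4^{-J}t^2$ has gain at most $L2^{-J}\le\epsilon/100<g/2$, as required. ■

The main result follows.

**Theorem 4.7.** *Let A1 and A2 hold, and suppose that $\rho$ is not risk averse. Put $t_n=(\log n)^{-1/2}$. For all sufficiently large $n$, depending on $\rho$, and all $d$ with $64\log n\le d\le n^{1/10}$,*

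$$
c_\rho\,\frac{\pi(t_n)}{(\log\log n)^2}\;\le\;e(n,d)\;\le\;e_2(n,d)\;\le\;C_\rho\,\pi(t_n)(\log\log n)^3 .
$$

*Proof.* Recall that $c_\rho t^2\le\pi(t)\le Lt$. For either choice of $\epsilon$ below and small $t$, this implies $\epsilon\le1$ and $\Lambda\le3\log(1/t)$.

For the upper bound, take $t=Kt_n$ and $\epsilon=7200\,\pi(t)\log^2(1/t)$. If $K$ is a large enough constant depending on $\rho$, Theorem 4.6(i) gives $N_2(\epsilon,d)\le d^5n^{1/2}\le n$.

For the lower bound, take $t=t_n/8$ and $\epsilon=\pi(t)/(1000L\log(1/t))$. Theorem 4.6(ii) gives $N(\epsilon,d)\ge n^{64/50}>n$.

Finally, Lemma 4.3 compares $\pi(Kt_n)$ and $\pi(t_n/8)$ with $\pi(t_n)$, each at the cost of one factor $O_\rho(\log\log n)$. ■

In particular, suppose that $\pi(t)=t^{p+o(1)}$ as $t\to0$. Then $1\le p\le2$, and the minimax error in this range of dimensions is $(\log n)^{-p/2+o(1)}$. The iterated logarithms disappear under the following condition.

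**Assumption B1:** *There are $p\in[1,2]$ and $c_0,C_0>0$ such that (i) every gamble has gain at most $C_0(E\Delta^2)^{p/2}$, and (ii) $\pi(t)\ge c_0t^p$ for all small $t$.*

When $p=1$, B1(i) is a consequence of A2(ii).

**Theorem 4.8.** *Let A1, A2 and B1 hold. For all sufficiently large $n$ and all $d$ with $64\log n\le d\le n^{1/10}$,*

$$
c_\rho(\log n)^{-p/2}\le e(n,d)\le e_2(n,d)\le C_\rho(\log n)^{-p/2}.
$$

*Proof.* Apply Proposition 4.2 with $q=1$, $s=Kt_n$ and $\epsilon=2C_0(3s)^p$. Since $p\le2$, the cost is at most $d^5\exp(C_\rho/s^2)$. This is at most $n$ for a large constant $K$.

For the lower bound, apply Proposition 4.5 with $t=t_n/8$, $g=c_0t^p/2$, and a constant $J$ such that $C_02^{-Jp}<c_0/4$. ■

## 5. Examples

### 5.1. Distortions and expected disutility

*Distortion criteria.* Let $\rho(Y)=\int_0^1F_Y^{-1}(u)\psi(u)\,du$, where $0\le\psi\le L$ and $\int_0^1\psi=1$. Then A2 holds. Suppose that the distortion is not concave, that is, $\psi$ is not almost everywhere equal to a nondecreasing function. The integral of $\psi$ then fails midpoint convexity, so there are $u$ and $\delta$ with

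$$
c_0:=\int_{u-\delta}^u\psi-\int_u^{u+\delta}\psi>0 .
$$

Let $Y$ equal $0$, $1/2$ and $1$ with probabilities $u-\delta$, $2\delta$ and $1-u-\delta$, respectively. For $t\le1/2$, the stake $S=t\,1\{Y=1/2\}$ gains $c_0t$. Hence B1 holds with $p=1$, and the rate in Theorem 4.8 is $(\log n)^{-1/2}$. This covers nontrivial trimmed means and inverse-S weightings with bounded slope.

*Smooth disutility.* Let $\rho(Y)=Ef(Y)$, where $1\le f'\le L$, the derivative $f'$ is Lipschitz, and $f$ is not convex. Taylor's inequality gives B1(i) with $p=2$. There is an interior point $y_0$ with $f''(y_0)<0$, and a toss of stake $t$ at $Y=y_0$ gives B1(ii). The rate is $(\log n)^{-1}$. Distorting probabilities is thus more costly than a smooth nonconvexity in the disutility: the logarithm of the budget grows as $\epsilon^{-2}$ rather than $\epsilon^{-1}$.

*Intermediate exponents.* For $p\in[1,2]$, take $\rho(Y)=Ef(Y)$ with $f(y)=3y-|y-1/2|^p$. Then A2 holds. The elementary inequality

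$$
|y+\delta|^p\le|y|^p+p\,\mathrm{sgn}(y)|y|^{p-1}\delta+2|\delta|^p
$$

gives B1(i), and a toss of stake $t$ at $Y=1/2$ gains $t^p$. Every rate $(\log n)^{-p/2}$ with $1\le p\le2$ therefore occurs.

### 5.2. CVaR maximization

For $\varphi\in(0,1)$, let $\mathrm{CVaR}_\varphi(W)$ be the mean of the upper $1-\varphi$ fraction of the law of $W$. Maximizing this quantity for the concave reward $1-h$ is the same as minimizing

$$
\rho(Y)=-\mathrm{CVaR}_\varphi(-Y).
$$

This criterion satisfies A2 with $L=1/(1-\varphi)$. Define

$$
\omega=\min\{\varphi,1-\varphi\},\qquad \ell=\log(2/\omega),\qquad \kappa=\varphi\sqrt\ell,\qquad
\mathcal E=d\log\Big(1+\frac{\kappa^2}{d\epsilon^2}\Big).
$$

**Theorem 5.1.** *Consider CVaR maximization under A1. There are absolute constants $c$ and $C$ such that, for every $\varphi\in(0,1)$, $\epsilon\le c\varphi$ and $d\ge C\ell$,*

$$
e^{c\mathcal E}\le N(\epsilon,d)\le d\,e^{C\mathcal E}.
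$$

*Proof.* *Upper bound.* Take $\eta=(1-\varphi)\epsilon/16$ in the definition of $\theta'$. With one seed and $d+1$ evaluations, compute the difference quotients $D_u$ in all coordinate directions. Project the resulting vector onto $\mathbb B$, and call it $\hat G$. By Lemma 3.1(i), we can arrange that $E\|\hat G-G\|\le\eta$.

Put $W=-\langle\hat G,z\rangle$. By (2),

$$
h(X,\theta)\le h(X,\theta^*)+W+2\eta+2\|\hat G-G\| .
$$

CVaR is monotone and subadditive. For a nonnegative variable, it is at most the mean divided by $1-\varphi$. Hence

$$
\phi(\theta)-\phi(\theta^*)\le\mathrm{CVaR}_\varphi(W)+\epsilon/4 .
$$

Suppose that $\theta$ is not $3\epsilon/4$-optimal. On a possibly enlarged probability space, there is then an event $A$ of probability $1-\varphi$ with $E[W\mid A]\ge\epsilon/2$.

Let $\tau=\epsilon/(8\kappa)$ and $M=Ee^{W^2/\tau^2}$. By Jensen's inequality, both $|E[W\mid A]|$ and $|E[W\mid A^c]|$ are at most

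$$
\tau\sqrt{\log(M/\omega)}\le\tau\Big(\sqrt\ell+\frac{M/2-1}{2\sqrt\ell}\Big).
$$

Since $E[W\mid A]=EW+\varphi\big(E[W\mid A]-E[W\mid A^c]\big)$, we obtain

$$
EW+\frac{\epsilon}{8\ell}\Big(\frac M2-1\Big)\ge\frac\epsilon4 . \tag{8}
$$

Use the move with $w=\hat G$ and with $\mu$ equal to a point mass of weight $\epsilon/(8\ell)$ at $\hat G$. Set $\lambda=8/(3\tau^2)$ and $\gamma=\epsilon/4$. Then (8) says exactly that $E\Gamma\ge\gamma$. By Lemma 3.2 and the selection step, the cost is at most

$$
d\,e^{C\mathcal E}\big(2\lambda/(\omega\epsilon)\big)^C .
$$

Under the hypotheses, $\mathcal E\ge\log(1+\kappa^2/\epsilon^2)$ and $\mathcal E\ge\ell\log2$. Also, $\log(1/\epsilon)\le\ell+\log(\kappa/\epsilon)$. The last factor is therefore $e^{O(\mathcal E)}$.

*Lower bound.* Let $X$ be uniform on the unit sphere of $\mathbb R^k$, and put $\chi=\mathrm{CVaR}_\varphi(X_1)\le1$. We claim that

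$$
\chi\ge c\kappa/\sqrt k\qquad\text{for }k\ge C\ell . \tag{9}
$$

Write $X=Z/\|Z\|$ with $Z$ standard normal. Let $A$ be the upper-tail event of $Z_1$ of probability $\omega$. The normal tail estimate gives $E[Z_1\mid A]\ge c\sqrt\ell$. On $A$ we have $X_1\ge0$, and therefore

$$
Z_1\le3\sqrt k\,X_1+(\|Z\|-3\sqrt k)_+ .
$$

By Gaussian concentration, the last term has mean at most $e^{-2k}$. Thus $E[X_1\mid A]\ge c\sqrt{\ell/k}$ for $k\ge C\ell$.

If $\omega=1-\varphi$, then $\chi\ge E[X_1\mid A]$. If $\omega=\varphi$, symmetry gives $\chi\ge E[-X_1\mid A^c]\ge\varphi E[X_1\mid A]$. This proves (9).

Now take $k=\min\{d,\lfloor c_1\kappa^2/\epsilon^2\rfloor\}$ for a small absolute constant $c_1$. The hypotheses ensure that $k\ge C\ell$. On the unit ball of $\mathbb R^k$, consider

$$
h_0(X,\theta)=\tfrac12+\tfrac14\langle X,\theta\rangle+\tfrac\chi8\|\theta\|^2,
\qquad
\phi_0(\theta)=\tfrac12-\tfrac\chi4\|\theta\|+\tfrac\chi8\|\theta\|^2 .
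$$

Every unit vector minimizes $\phi_0$. Let $V$ be uniform on the sphere, and put $\delta=\chi/4$ and $r^2=9\epsilon/\chi$. By (9) and the choice of $c_1$,

$$
r^{-2}\ge\big(1+\kappa^2/(k\epsilon^2)\big)^{1/4}.
$$

A ball of radius $r$ contains at most a fraction $r^{k-1}$ of the sphere, because surface area is monotone under inclusion of convex bodies. Lemma 4.4 gives

$$
N(\epsilon,d)+1\ge\tfrac23\big(1+\kappa^2/(k\epsilon^2)\big)^{(k-1)/8}.
$$

If $k=d$, this is the required bound. Otherwise, $k\ge c_1\kappa^2/(2\epsilon^2)\ge c_1\mathcal E/2$, and the bound follows again. ■

For $\varphi\ge1/2$ and $d\ge\kappa^2/\epsilon^2$, Theorem 5.1 gives a cost of $(1-\varphi)^{-\Theta(1/\epsilon^2)}$, up to a factor $d$. CVaR minimization over the same models has a cost that is polynomial in $d$, $1/(1-\varphi)$ and $1/\epsilon$. The two problems thus differ greatly in global cost, even though the same local recursion applies to both.

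The algorithm of Theorem 5.1 uses each seed $d+1$ times, while that of Section 3 uses each seed twice. Our last result shows that some reuse is indispensable.

**Proposition 5.2.** *For CVaR maximization under A1, at a level $\varphi\ge1/2$,*

$$
N_2(1/50,d)\le C_\varphi d^5,\qquad N_1(1/50,d)\ge\tfrac13e^{d/800}-1 .
$$

*Proof.* The first bound is Proposition 4.2 with $q=1$ and $s=\epsilon/(6L)$.

For the second, let $\Theta=\mathbb B$, and let $X$ be uniform on $[0,2\pi]$. Define $f_X(y)=\cos(X+y)+y^2/2$ for $|y|\le0.1$, and extend it by its tangent lines outside this interval. This function is convex and $1.1$-Lipschitz. For a unit vector $V$, put

$$
h_V(X,\theta)=\tfrac12+\tfrac15\Big(f_X(\langle V,\theta\rangle)+\tfrac12\big(\|\theta\|^2-\langle V,\theta\rangle^2\big)\Big).
$$

This model satisfies A1. On the slab $|\langle V,\theta\rangle|\le0.1$, its output has the same law as $\frac12+\frac15(\cos X+\|\theta\|^2/2)$, which does not involve $V$.

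Let $\chi=\mathrm{CVaR}_\varphi(\cos X)\ge2/\pi$. The objective on the slab is at least $\frac12-\frac\chi5$. At $\theta=V$, it equals

$$
\tfrac12+\tfrac15\big(0.095-\sqrt{1.81}\,\chi\big),
$$

which is smaller by more than $1/50$. A successful output must therefore lie outside the slab.

Choose $V$ uniformly on the sphere. A fixed point of $2\mathbb B$ lies outside the slab with probability at most $2e^{-d/800}$. If each seed is used once, the execution can be coupled with one that is independent of $V$ until a query leaves the slab. With $n$ evaluations, the success probability is thus at most $2(n+1)e^{-d/800}$. ■

## 6. Conclusions

We have determined the high-dimensional minimax rate, up to iterated logarithms, for bounded convex Lipschitz simulation models and every criterion satisfying A2 that is not risk averse. The rate is the premium for a coin toss with stake $1/\sqrt{\log n}$, and two evaluations per seed attain it. Under B1 the rate is exact up to constants. For CVaR maximization, we have also determined how the cost depends on the level and the dimension.

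Several questions remain. We do not know whether the iterated logarithms in Theorem 4.7 can be removed without B1, and we have not optimized the factor $d^5$. The analysis counts evaluations rather than running time, and it does not cover exact quantiles. The lower bounds are worst-case statements. They leave room for much faster convergence under additional structure, such as the strong convexity assumed by Hu *et al.* (2025b).
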